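# Saddle-Point Problems with an Arbitrary Order of Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for saddle-point problems with a structure call their oracles in an order of their own choosing. Here, the order is imposed from outside. We consider convex-concave problems whose gradient operator is split into Lipschitz continuous pieces, either summands or blocks of partial derivatives. The pieces need not be monotone. To each order of calls $w$ we assign a number $V(w)$, the value of an explicit convex program. The main result is that $V(w)$ determines, up to one logarithmic factor, the smallest gradient norm that a deterministic method can guarantee in high dimension. The lower bound holds on bilinear problems, even if the order is known in advance. The upper bound holds for nonlinear problems, and the method attaining it is given the Lipschitz constants and a target accuracy, but not the order.

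**Keywords:** saddle-point problem, sliding, partial gradients, inexact oracle, asynchronous method, lower complexity bound.

## 1. INTRODUCTION

Consider the problem
$$\min_x\max_y\;\{r(x)+F(x,y)-h(y)\}.\tag{1}$$
Alkousa, Gasnikov, Dvinskikh, Kovalev, and Stonyakin [1] count the evaluations of $\nabla r,\nabla_xF,\nabla_yF,\nabla h$ separately and compare nonlinear problems with bilinear ones. Their sliding lemma [1, Lemma 3] uses nested loops, so it prescribes both the numbers of calls and their order. What accuracy is attainable if the same calls come in a different order? The question arises whenever the oracles run on devices whose speeds and availability the method does not control.

The closest results known to us concern particular orders.

- Kovalev and Borodich [2, Theorem 3], extending the sliding of Lan and Ouyang [3], treat a sum of *individually monotone* $M_j$-Lipschitz operators by nested loops. The operator part of their gap bound is proportional to $\sum_j2^jM_j/N_j$, where $N_j$ is the total number of iterations of loop $j$.
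- Partial gradients are called cyclically by Song and Diakonikolas [4] and sampled at random by Nguyen et al. [5].
- Minimax rates for one operator with a fixed delay are found in [6].

For general schedules, Combettes and Eckstein [7] prove convergence of a splitting method that uses resolvents of monotone pieces. Tyurin [8] obtains sharp bounds under arbitrary computation speeds for stochastic minimization.

We give upper and lower bounds for *every* order, and they differ by one logarithm. In particular, among problems with given Lipschitz constants of the pieces, nonlinear ones are harder than bilinear ones by at most this logarithm, whatever the order.

The difficulty is that a piece such as $(\nabla_xF,0)$ is generally not monotone. Its values at different points cannot be combined by monotonicity, and evaluating all pieces at a common point means waiting for the rarest oracle. Our method uses outdated values without any correction. It starts each step from an average of past iterates with weights proportional to the inverse square of their age. This keeps the trajectory slow enough for the outdated values to remain accurate.

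The attraction to the initial point comes from Halpern's iteration; see [9] for its use in saddle-point problems. The averaging is a discrete derivative of Marchaud type, and its analysis uses a noncausal multiplier in the spirit of Zames and Falb [10]. The lower bound uses the resisting oracle of Nemirovski and Yudin [11]. It also develops the idea of Woodworth and Srebro [12] of assigning the links of a chain to the terms that are not being called.

## 2. PROBLEM STATEMENT

Let $r,h$ be proper closed convex functions with available proximal operators, and let $F$ be differentiable and convex-concave on the whole space. Norms of vectors are Euclidean unless indicated otherwise. Put
$$z=(x,y),\qquad B=(\nabla_xF,-\nabla_yF),\qquad G=\partial r\times\partial h .$$
We assume that there is a solution $z^*$, so that $0\in(G+B)(z^*)$. Accuracy is measured by
$$\operatorname{res}(z)=\inf_{g\in G(z)}\|g+B(z)\|.$$
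For $r=h=0$, this is $\|\nabla F(z)\|$. The initial point $z_0$ is assumed to have a finite residual.

Let $B=B_1+\dots+B_m$, where $B_j$ is $M_j$-Lipschitz continuous, $M_j>0$, and is evaluated by oracle $j$. We distinguish two cases by a parameter $q$.

- **Summands, $q=1$.** The splitting is arbitrary.
- **Partial gradients, $q=2$.** The coordinates of $z$ are partitioned into $m$ blocks, and $B_j$ is the $j$th block of $B$, extended by zeros. A block may contain both primal and dual coordinates.

Put $M=(\sum_jM_j^q)^{1/q}$. In both cases,
$$\Big\|\sum_j\big(B_j(z)-B_j(z^j)\big)\Big\|\le\Big(\sum_jM_j^q\|z-z^j\|^q\Big)^{1/q}\quad\text{for all } z,z^1,\dots,z^m.\tag{2}$$

An *order* is a word $w=(j_1,\dots,j_T)$. The method first receives the answers of all oracles at $z_0$. At time $t=1,\dots,T$, it queries oracle $j_t$ at one point of its choice. Computations between calls are not counted. An answer of oracle $j$ may contain an error of norm at most $\delta_j$, and we put $\delta=\sum_j\delta_j$.

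The times at which oracle $j$ is called cut $[0,T+1]$ into closed segments, the *windows* of $j$. For such a window $W$, put $M_W=M_j$. Windows of different oracles are regarded as distinct. The segment $[s,s+1]$, $s=0,\dots,T$, is called *gap* $s$. Given weights $p_s$ on the gaps, let $p(W)$ be the total weight of the gaps contained in $W$.

**Definition 1.** The *value of the order* $w$ is
$$V_q(w)=\min\Big\{\Big(\sum_WM_W^q\,p(W)^{q+1}\Big)^{1/q}:\ p_s\ge0,\ \sum_{s=0}^Tp_s=1\Big\},\tag{3}$$
where the sum is over all windows of all oracles.

**Example 1.** If oracle $j$ is called $N_j$ times, convexity gives
$$\Big(\sum_j\frac{M_j^q}{(N_j+1)^q}\Big)^{1/q}\le V_q(w)\le M .\tag{4}$$
The left inequality is attained. To see this, give the $i$th call of $j$ the position $i/(N_j+1)$ in $[0,1]$, sort the calls by position, and take the spacings as $p_s$.

**Example 2.** Let $m=2$ and $q=1$. Suppose that $w$ consists of $K$ runs of oracle 2, of lengths $b_1,\dots,b_K\ge1$, separated by single calls of oracle 1. This is sliding with irregular inner loops. Each window of oracle 2 overlaps at most two windows of oracle 1. Hence, within a factor of 2,
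$$\frac1{V_1(w)}\approx\sum_{i=1}^K\Big(M_1+\frac{M_2}{b_i+1}\Big)^{-1}.$$
Take $M_1=1$, $M_2=K$, and $\sum_ib_i=K^2$. Equal runs give a value of order $1/K$. If all runs but one have length 1, the value is of order 1, although the numbers of calls are the same.

## 3. A METHOD THAT DOES NOT KNOW THE ORDER

Fix an integer $D\ge1$, which determines the target accuracy. Put
$$H=\sum_{d=1}^D\frac1d,\qquad \nu=\frac1D+\sum_{d=1}^D\frac1{d^2},\qquad \ell=\lceil100DH\rceil,\qquad\gamma=\frac1\ell,\qquad n=\ell\lceil\ln\ell\rceil,$$
$$\tau_k=e^{\gamma(k-n)},\qquad\eta_k=\frac{\tau_k^2}{40M}\qquad(k\in\mathbb Z).$$

**Algorithm 1.** Proximal gradient method with inverse-square averaging.

1: Set $k=0$ and $z_i=z_0$ for $i<0$. For each $j$, set $k_j=0$ and let $b^j$ be the answer of oracle $j$ at $z_0$.

2: **while** $k<n$ and $\sum_jM_j^q(\tau_{k+1}-\tau_{k_j})^q\le(2\gamma M)^q$ **do**

3: $\quad k:=k+1$, $\quad\bar z_k=\dfrac1\nu\Big(\dfrac{z_0}D+\displaystyle\sum_{d=1}^D\frac{z_{k-d}}{d^2}\Big)$.

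4: $\quad z_k=\big(I+\tfrac{\eta_k}\nu G\big)^{-1}\big(\bar z_k-\tfrac{\eta_k}\nu\sum_jb^j\big)$.

5: $\quad s_k=\big(\sum_jM_j^q\|z_k-z_{k_j}\|^q\big)^{1/q}$, $\quad\sigma_k=\nu\|z_k-\bar z_k\|/\eta_k+s_k$.

6: **end while**

7: If $k=n$, stop and return a point $\hat z=z_i$ with the smallest $\sigma_i$, $1\le i\le n$.

8: Otherwise, let $j$ be the next oracle in the order. Query it at $z_k$, store the answer in $b^j$, set $k_j=k$, and go to line 2.

The first lemma relates the waiting rule in line 2 to the value of the order. All lemmas are proved in the Appendices.

**Lemma 1.** *If $V_q(w)\le M/(12\ell)$, then Algorithm 1 stops using only the calls in $w$.*

For a sequence $u=(u_k)_{k\in\mathbb Z}$, write
$$\|u\|_{\ell_2}^2=\sum_k\|u_k\|^2,\qquad(\Delta u)_k=u_k-u_{k-1},\qquad(\mathcal Ku)_k=\sum_{d=1}^D\frac{u_k-u_{k-d}}{d^2}.$$
The triangle inequality gives $\|\mathcal Ku\|_{\ell_2}\le H\|\Delta u\|_{\ell_2}$.

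The second lemma is the central estimate. It bounds the speed of the trajectory by the size of the perturbation with an absolute constant, for any monotone operator.

**Lemma 2.** *Let $\mathcal A$ be monotone, $0\in\mathcal A(z^*)$, and $R=\|z_0-z^*\|$. Suppose that $z_k=z_0$ for $k\le0$, $a_k\in\mathcal A(z_k)$, $\|\varepsilon\|_{\ell_2}<\infty$, and*
$$(\mathcal Kz)_k+\frac{z_k-z_0}D+\eta_ka_k+\varepsilon_k=0\qquad(k\in\mathbb Z).\tag{5}$$
*Then $Z=\sup_k\|z_k-z_0\|$ satisfies*
$$Z\le2R+\sqrt D\,\|\varepsilon\|_{\ell_2},\qquad\|\Delta z\|_{\ell_2}\le4\|\varepsilon\|_{\ell_2}+3\sqrt\gamma\,Z.\tag{6}$$

**Theorem 1.** *Let the assumptions of Section 2 hold, and put $R_0=\|z_0-z^*\|+\operatorname{res}(z_0)/M$. For every order $w$ such that*
$$V_q(w)\le\frac M{1212\,D(1+\ln D)},$$
*Algorithm 1 stops within $w$ and returns a point with*
$$\operatorname{res}(\hat z)\le\frac{720MR_0}D+2000(1+\ln D)\,\delta.\tag{7}$$

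**Proof.** Since $\ell\le101DH$ and $H\le1+\ln D$, the method stops by Lemma 1. We show that (7) holds whenever it stops.

First we write the iteration in the form (5), with $\mathcal A=G+B$.

- For $1\le k\le n$, line 4 gives $g_k\in G(z_k)$ with $\nu(z_k-\bar z_k)+\eta_k(g_k+\sum_jb^j)=0$. Put $a_k=g_k+B(z_k)$ and $\varepsilon_k=\eta_k(\sum_jb^j-B(z_k))$. By (2),
$$\|\varepsilon_k\|\le\eta_k(s_k+\delta),\qquad\operatorname{res}(z_k)\le\sigma_k+\delta.\tag{8}$$
- For $k\le0$, let $a_k$ be the element of least norm in $\mathcal A(z_0)$, and put $\varepsilon_k=-\eta_ka_k$.
- For $k>n$, define $z_k,a_k$ by (5) with $\varepsilon_k=0$. This is possible because $\mathcal A$ is maximal monotone. These points are used only in the proof.

The sequence $\varepsilon$ is square summable, so Lemma 2 applies.

Next we bound the error caused by outdated values. Let
$$v_k=\sup_{i\ge1}\frac1i\sum_{l=k-i+1}^k\|(\Delta z)_l\|.$$
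The one-sided Hardy–Littlewood maximal inequality [13] states that $\|v\|_{\ell_2}\le2\|\Delta z\|_{\ell_2}$.

At step $k$, put $i=k-k_j$. We have $\|z_k-z_{k_j}\|\le\min\{iv_k,2Z\}$ and $1-e^{-\gamma i}\ge\gamma i/(1+\gamma i)$. Therefore,
$$\|z_k-z_{k_j}\|\le\frac i{1+\gamma i}(v_k+2\gamma Z)\le\frac{\tau_k-\tau_{k_j}}{\gamma\tau_k}(v_k+2\gamma Z).$$
The condition in line 2 now gives $\eta_ks_k\le\tau_k(v_k+2\gamma Z)/20$.

Note that $\tau_k\le1$ for $k\le n$, that $\sum_{k\le n}\tau_k^2\le1/\gamma$, and that $\sqrt{\gamma D}\le0.1$. Using (6), we obtain
$$S:=\Big(\sum_{k=1}^n\eta_k^2s_k^2\Big)^{1/2}\le\frac{\|\Delta z\|_{\ell_2}+\sqrt\gamma Z}{10}\le0.44\|\varepsilon\|_{\ell_2}+0.8\sqrt\gamma R.$$
On the other hand, (8) and $\tau_0^2\le\gamma$ give
$$\|\varepsilon\|_{\ell_2}\le S+\frac\delta{40M\sqrt\gamma}+\frac{\sqrt\gamma\operatorname{res}(z_0)}{40M}.$$
Put $R_1=R_0+\delta/(40M\gamma)$. The last two inequalities and (6) imply
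$$\|\varepsilon\|_{\ell_2}\le2\sqrt\gamma R_1,\qquad S\le2\sqrt\gamma R_1,\qquad Z\le2.2R_1,\qquad\|\Delta z\|_{\ell_2}\le15\sqrt\gamma R_1.$$

Finally, $\eta_k\sigma_k\le\|(\mathcal Kz)_k\|+Z/D+\eta_ks_k$. By the Cauchy–Schwarz inequality, the mean of $\eta_k\sigma_k$ over $n-\ell<k\le n$ is at most
$$\sqrt\gamma\,\big(H\|\Delta z\|_{\ell_2}+S\big)+\frac ZD\le17\gamma HR_1+\frac{2.2R_1}D\le\frac{2.4R_1}D.$$
For these indices, $\eta_k\ge1/(300M)$. Hence
$$\min_k\sigma_k\le\frac{720MR_1}D\le\frac{720MR_0}D+1818H\delta.$$
Together with (8), this proves (7). ∎

The proof uses only (2) and the maximal monotonicity of $G$ and $G+B$. It therefore applies to monotone variational inequalities as well.

**Corollary 1.** *Suppose in addition that $r,h$ are $\mu$-strongly convex, $\delta=0$, and $M_j\ge\mu>0$ for all $j$. On every order $w$, a restarted version of Algorithm 1 produces a point with*
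$$\mu\|\hat z-z^*\|\le\operatorname{res}(\hat z)\le2\operatorname{res}(z_0)\exp\Big(-\frac{c\,\mu}{V_q(w)\ln(eM/\mu)}\Big),$$
*where $c>0$ is an absolute constant.*

**Proof.** The first inequality follows from strong monotonicity. It also gives $R_0\le2\operatorname{res}(z_0)/\mu$. Thus a run with $D=\lceil2880M/\mu\rceil$ halves the residual. After each run, wait until all oracles have been evaluated at its output, and restart there. Return the output of the last completed run, or $z_0$ if there is none.

Put $v=M/(12\ell)$. This number is smaller than $\mu$ and is of order $\mu/\ln(eM/\mu)$. Suppose that $K$ runs are completed. Assign each gap to the run or waiting stage that is unfinished at the end of that gap. This divides the gaps into at most $2K+1$ intervals $I$.

The subword formed by the calls interior to each $I$ has value greater than $v$. For a run, this follows from Lemma 1. For a waiting stage, it holds because some oracle is absent from the subword. Cutting windows at the ends of the intervals can only decrease the sum in (3), so
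$$V_q(w)^q\ge\min_p\sum_Iv^qp(I)^{q+1}\ge\Big(\frac v{2K+1}\Big)^q.$$
Thus $K\ge(v/V_q(w)-1)/2$, which proves the claim. ∎

## 4. LOWER BOUND FOR BILINEAR PROBLEMS

Form a bipartite graph whose vertices are the integers $t=0,\dots,T+1$ and the windows. Join $t$ to $W$ if $t\in W$. The hard problem is built from a flow in this graph. Let $q'=\infty$ for $q=1$ and $q'=2$ for $q=2$.

**Lemma 3.** *There are real numbers $f_{tW}$, equal to zero for $t\notin W$, such that*
$$\sum_tf_{tW}=0,\qquad\sum_Wf_{tW}=\mathbf 1_{t=0}-\mathbf 1_{t=T+1},\qquad\sum_t\big\|(f_{tW}/M_W)_W\big\|_{q'}\le\frac{12}{V_q(w)}.$$

**Theorem 2.** *Fix $q\in\{1,2\}$, the constants $M_j$, an order $w$, and $R>0$. For every deterministic method, even one that knows $w$, there is a problem of sufficiently large dimension with $r=h=0$, $F(x,y)=\langle y,Ax-b\rangle$, exact oracles, and a solution at distance $R$ from $z_0=0$, on which the output satisfies*
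$$\operatorname{res}(\hat z)\ge\frac{V_q(w)R}{28}.$$
*For $q=1$, every piece $B_j$ can be taken affine and monotone.*

**Proof.** Write $V=V_q(w)$. By scaling, it suffices to treat one value of $R$.

*The matrices.* Take the flow from Lemma 3. For every oracle $j$, add an auxiliary window $W=\{0\}$ with $f_{0W}=-(M_j/M)^q$. This increases the last sum in Lemma 3 by at most $1/M\le1/V$. Hence there is a vector $\xi\in\mathbb R^{T+2}$ with positive coordinates such that
$$\xi_t^2\ge\big\|(f_{tW}/M_W)_W\big\|_{q'},\qquad\|\xi\|^2\le14/V.$$
Put $\varphi_W=(f_{tW}/\xi_t)_t$, and omit below the windows with $\varphi_W=0$. Then
$$\sum_W\varphi_W=-e_{T+1}/\xi_{T+1},$$
and $\langle\varphi_W,\xi\rangle=0$ unless $W$ is auxiliary.

Define vectors $\psi_W$ and $\zeta$ in the dual space as follows.

- For $q=1$, the dual coordinates are indexed by $t$, and
$$(\psi_W)_t=\frac{|f_{tW}|}{\xi_t\sum_{t'}|f_{t'W}|},\qquad\zeta=\xi.$$
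- For $q=2$, the dual coordinates are indexed by windows, and
$$\psi_W=\frac{M_W}{\|\varphi_W\|}e_W,\qquad\zeta_W=\frac{\|\varphi_W\|}{M_W}.$$

In both cases,
$$\|\psi_W\|\,\|\varphi_W\|\le M_W,\qquad\langle\zeta,\psi_W\rangle=1,\qquad\|\zeta\|\le\|\xi\|.$$
Indeed, for $q=1$ the first product is a weighted mean of the numbers $|f_{tW}|/\xi_t^2\le M_W$. For $q=2$, we have $\|\zeta\|^2=\sum_t\xi_t^{-2}\sum_Wf_{tW}^2/M_W^2\le\|\xi\|^2$. The other relations are immediate.

Put
$$A_j=\frac12\sum_{W\text{ of }j}\psi_W\varphi_W^{\mathsf T},\qquad A=\sum_jA_j.$$
Number the windows of $j$ from left to right, starting with the auxiliary one. Terms whose numbers have the same parity use disjoint sets of rows and disjoint sets of columns. Thus $\|A_j\|\le M_j$.

If $x_{T+1}=0$, then $\langle\zeta,A(x-\xi)\rangle=1/2$. Consequently,
$$\|A(x-\xi)\|\ge\frac1{2\|\xi\|}\ge\frac{V\|\xi\|}{28}.\tag{9}$$

*The problem.* Take $F=\langle y,A(x-\xi)\rangle$. For $q=1$, use the pieces
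$$B_j=\big(A_j^{\mathsf T}y,\,-A_j(x-\xi)\big).$$
They are monotone and $M_j$-Lipschitz continuous, and $(\xi,0)$ is a solution.

For $q=2$, take $(x^1,\dots,x^m)$ as the primal variable and substitute $x=\sum_j(M_j/M)x^j$ into $F$. Block $j$ consists of $x^j$ and the coordinates $y_W$ for the windows of $j$. The corresponding block of $B$ is
$$\big((M_j/M)A^{\mathsf T}y,\,-A_j(x-\xi)\big).$$
The matrices $A_j$ have orthogonal ranges, so $\|A\|\le M$ and this block is $M_j$-Lipschitz continuous. The point $x^j=(M_j/M)\xi$, $y=0$ is a solution of norm $\|\xi\|$.

*Information.* Give a coordinate indexed by $t$ the label $t$. Give a coordinate indexed by $W$ the label $\max W$. The initial answers $B_j(0)$ involve only label 0.

Suppose that the query at time $t$ vanishes on all labels at least $t$. Then the answer vanishes on all labels greater than $t$. Indeed, a window of $j_t$ that starts before $t$ ends no later than $t$. For $q=2$, the vector $A^{\mathsf T}y$ involves only windows that end before $t$.

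Now embed each space of variables isometrically into a space of sufficiently large dimension, treating the blocks separately when $q=2$. Compose $F$ with the adjoints of these embeddings, and transform the pieces accordingly. Fix the images of the basis vectors with label 0 at the start. Choose those with label $t$ after query $t$ has been made, orthogonal to the earlier images and to the corresponding components of queries $1,\dots,t$. Choose those with label $T+1$ last, orthogonal also to the output.

By the preceding paragraph, every answer depends only on vectors already chosen. All answers are therefore consistent with the final problem. The output has $x_{T+1}=0$, and (9) completes the proof. ∎

Let $\mathcal E_q(w)$ be the infimum, over deterministic methods, of the worst-case ratio of $\operatorname{res}(\hat z)$ to the distance from $z_0$ to the solution set. The worst case is taken over the problems of Section 2 in all dimensions, with $r=h=0$, $\delta=0$, and the given constants $M_j$.

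**Corollary 2.** *There is an absolute constant $C$ such that, for $q\in\{1,2\}$ and every order $w$,*
$$\frac{V_q(w)}{28}\le\mathcal E_q(w)\le C\,V_q(w)\ln\frac{eM}{V_q(w)}.$$
*The logarithm does not exceed $1+\ln(T+1)$.*

**Proof.** The lower bound is Theorem 2. For the upper bound, let $z^*$ be the solution nearest to $z_0$. Then $\operatorname{res}(z_0)\le M\|z_0-z^*\|$. Apply Theorem 1 with the largest admissible $D$. If no $D$ is admissible, then $V_q(w)>M/1212$, and it suffices to return $z_0$. The last assertion follows from (4). ∎

## 5. CONCLUSIONS

The convex program (3) determines the accuracy attainable with any prescribed order of calls, up to one logarithm. Example 1 gives the best order for prescribed numbers of calls. For summands, the residual is then at most a logarithmic multiple of $R_0\sum_jM_j/(N_j+1)$ when the oracles are exact. Compared with the operator part of the bound in [2], the factors $2^j$ are replaced by one logarithm, and the pieces need not be monotone.

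The results have the following limitations.

- We do not know whether the logarithm is necessary for some orders. For the cyclic order it is not, since the method of [9] can be run on complete sweeps.
- The lower bound concerns deterministic methods and a prescribed order.
- The gradient of a smooth convex composite may be one of the pieces, but the method then uses only its Lipschitz constant and does not accelerate on it as in [1, 2].
- Algorithm 1 stores $O(D+m)$ vectors and makes $O(D\ln^2(eD))$ proximal steps. Its numerical constants have not been optimized.

## APPENDICES

### A1. PROOF OF LEMMA 1

Suppose that the method has not stopped by the end of gap $T$. Let $p_s$ be the total increase of $\tau_k$ during gap $s$, and let $W_j(s)$ be the window of $j$ that contains this gap.

At the end of gap $s$, the inequality in line 2 fails. At that moment, $\tau_{k+1}-\tau_k\le\gamma$ and $\tau_k-\tau_{k_j}\le p(W_j(s))$. Minkowski's inequality gives
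$$\sum_jM_j^q\,p(W_j(s))^q>(\gamma M)^q\qquad(s=0,\dots,T).\tag{A1}$$

For a window $W$ of $j$, the index $k_j$ is constant during $W$, and
$$p(W)^{q+1}\le(q+1)\sum_{k\text{ made in }W}(\tau_k-\tau_{k-1})(\tau_k-\tau_{k_j})^q.$$
Multiply by $M_W^q$ and sum over all windows. Every step satisfies the condition in line 2, and the total increase of $\tau_k$ is at most 1. Hence
$$\sum_WM_W^q\,p(W)^{q+1}\le(q+1)(2\gamma M)^q.\tag{A2}$$

Let $p^*$ attain the minimum in (3). Average (A1) with the weights $p_s^*$, and apply Hölder's inequality and (A2):
$$(\gamma M)^q<\sum_WM_W^q\,p(W)^qp^*(W)\le\big[(q+1)(2\gamma M)^q\,V_q(w)\big]^{q/(q+1)}.$$
Thus $V_q(w)>\gamma M/((q+1)2^q)\ge M/(12\ell)$, a contradiction. ∎

**Remark 1.** Suppose that each answer arrives only at the next call of the same oracle, as with asynchronous workers. Let $k_j$ refer to the last answer received. Inequality (A2) is unchanged. Inequality (A1) holds with $p(W)$ replaced by $p(W)+p(W^-)$, where $W^-$ is the preceding window of the same oracle, if any. The same calculation loses a factor of at most $2^{q+1}\le8$. Hence Theorem 1 holds in this model with its threshold for $V_q(w)$ divided by 8.

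### A2. PROOF OF LEMMA 2

We first bound $Z$. Put $\rho_k=(\|z_k-z^*\|-R)_+$. If $\rho_k>0$, take the inner product of (5) with the unit vector in the direction of $z_k-z^*$. Since $\langle a_k,z_k-z^*\rangle\ge0$, we obtain
$$(\mathcal K\rho)_k+\rho_k/D\le\|\varepsilon_k\|.$$
Multiply by $2\rho_k$ and use $2\rho_k(\rho_k-\rho_l)\ge\rho_k^2-\rho_l^2$. This gives
$$(\mathcal K\rho^2)_k\le2\rho_k\|\varepsilon_k\|-2\rho_k^2/D\le D\|\varepsilon_k\|^2,$$
which also holds when $\rho_k=0$. Since $\rho_i=0$ for $i\le0$, summation yields
$$\rho_k^2\le\sum_{d=1}^D\frac1{d^2}\sum_{i=k-d+1}^k\rho_i^2=\sum_{i\le k}(\mathcal K\rho^2)_i\le D\|\varepsilon\|_{\ell_2}^2.$$
This proves the first inequality in (6). It follows from (5) that the sequence $\eta_ka_k$ is bounded as well.

For the second inequality, define
$$(\mathcal K'u)_k=\sum_{d=1}^D\frac{u_k-u_{k+d}}{d^2},\qquad Q=\mathcal K+\mathcal K',\qquad(Eu)_k=\sum_{d=1}^D\frac{e^{2\gamma d}-1}{d^2}(u_{k+d}-u_k).$$
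For sequences, $\langle u,u'\rangle$ means $\sum_k\langle u_k,u'_k\rangle$. All such sums below have finitely many nonzero terms.

**Proposition 1.** *Let $u_k=0$ for $k\le0$ and $u_k=u_N$ for $k\ge N$. Then*
$$X^2:=\langle\mathcal Ku+u/D,\,Qu\rangle\ge\max\Big\{\tfrac12\|Qu\|_{\ell_2}^2,\ \tfrac15\|\Delta u\|_{\ell_2}^2\Big\},\tag{A3}$$
$$\|Eu\|_{\ell_2}\le\frac{0.03}H\|\Delta u\|_{\ell_2},\qquad\langle u,Eu\rangle\le1.5\gamma D\|u_N\|^2.\tag{A4}$$

**Proof.** Up to a sign and a shift, $\mathcal Ku$ and $\mathcal K'u$ are convolutions of $\Delta u$ with kernels that are reflections of each other. Their norms are therefore equal, and $\langle\mathcal Ku,Qu\rangle=\frac12\|Qu\|_{\ell_2}^2$. Pairing terms gives
$$\langle u,Qu\rangle=\sum_k\sum_{d=1}^D\frac{\|u_k-u_{k-d}\|^2}{d^2}\ge0.$$
Put $\lambda(\omega)=4\sum_{d=1}^Dd^{-2}\sin^2(d\omega/2)$. By Parseval's identity,
$$X^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{\lambda(\omega)^2/2+\lambda(\omega)/D}{|1-e^{i\omega}|^2}\,\|\widehat{\Delta u}(\omega)\|^2\,d\omega.$$

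Each term of $\lambda$ with $d\le\pi/|\omega|$ is at least $4\omega^2/\pi^2$. If $D\le\pi/|\omega|$, this gives $\lambda/D\ge4\omega^2/\pi^2$. Otherwise, there are at least $\pi/(2|\omega|)$ such terms, and $\lambda^2/2\ge2\omega^2/\pi^2$. In both cases, the numerator is at least $\omega^2/5\ge|1-e^{i\omega}|^2/5$. This proves (A3).

The coefficients of $E$ lie in $[0,3\gamma/d]$. Hence $\|Eu\|_{\ell_2}\le3\gamma D\|\Delta u\|_{\ell_2}$, which gives the first inequality in (A4). The second follows from
$$\sum_k\langle u_k,u_{k+d}-u_k\rangle\le\frac12\sum_k\big(\|u_{k+d}\|^2-\|u_k\|^2\big)=\frac d2\|u_N\|^2.\qquad∎$$

**Completion of the proof of Lemma 2.** For $N>2D$, put
$$u_k=z_{\min\{k,N\}}-z_0,\qquad\beta_N=\max_{N-2D\le k\le N}\|(\Delta z)_k\|,$$
$$J_N=\langle\mathcal Ku+u/D+\varepsilon,\ (Q-E)u\rangle.$$
Let $k\le N-D$. By (5) and the identity $\eta_ke^{2\gamma d}=\eta_{k+d}$, the $k$th term of $J_N$ is
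$$-\sum_{d=1}^D\frac{\eta_k\langle a_k,z_k-z_{k-d}\rangle+\eta_{k+d}\langle a_k,z_k-z_{k+d}\rangle}{d^2}.$$
Thus each pair $l<k\le N-D$ with $k-l\le D$ contributes
$$-\frac{\eta_k}{(k-l)^2}\langle a_k-a_l,\ z_k-z_l\rangle\le0.$$

It remains to consider the unpaired terms with $k\le N-D<k+d$ and the terms of $J_N$ with $N-D<k\le N+D$. Their number is independent of $N$. Each is an inner product of a uniformly bounded vector with a fixed linear combination of the increments that appear in $\beta_N$. Consequently, $J_N\le C'\beta_N$ for some $C'$ independent of $N$.

On the other hand, Proposition 1 gives
$$|\langle\mathcal Ku,Eu\rangle|\le0.03\|\Delta u\|_{\ell_2}^2\le0.15X^2,\qquad\|(Q-E)u\|_{\ell_2}\le(\sqrt2+0.03\sqrt5)X\le1.5X.$$
Combining these estimates with (A4), we find
$$0.85X^2\le1.5\|\varepsilon\|_{\ell_2}X+1.5\gamma Z^2+C'\beta_N.$$
Solving this quadratic inequality and using (A3), we obtain
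$$\Big(\sum_{k\le N}\|(\Delta z)_k\|^2\Big)^{1/2}\le\sqrt5X\le4\|\varepsilon\|_{\ell_2}+3\sqrt\gamma Z+\sqrt{6C'\beta_N}.$$
Since $\beta_N\le2Z$, the right-hand side is bounded in $N$. Hence $\Delta z$ is square summable, and so $\beta_N\to0$. Letting $N\to\infty$ proves the second inequality in (6). ∎

### A3. PROOF OF LEMMA 3

A probability distribution on the simple paths from $0$ to $T+1$ defines a flow with the two required conservation properties. Namely, $f_{tW}$ is the probability of passing from $t$ to $W$ minus the probability of passing from $W$ to $t$. Thus $|f_{tW}|$ is at most the probability $\pi_{tW}$ that the path uses this edge. We have
$$\sum_t\big\|(\pi_{tW}/M_W)_W\big\|_{q'}=\max_\theta\sum_{t,W}\frac{\theta_{tW}\pi_{tW}}{M_W},$$
where $\theta_{tW}\ge0$ and $\sum_W\theta_{tW}^q\le1$ for every $t$. By the minimax theorem, it suffices to show that, for every such $\theta$, the distance from $0$ to $T+1$ with edge lengths $\theta_{tW}/M_W$ is at most $12/V_q(w)$.

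Let $d_t$ be the distance from $0$ to $t$. Put
$$\bar d_t=\max_{t'\le t}d_{t'},\qquad p_s=\bar d_{s+1}-\bar d_s,\qquad P=\sum_sp_s\ge d_{T+1}.$$
Let $s'\le s$ be gaps in a window $W$, and suppose that $p_s>0$. Then $\bar d_{s+1}=d_{s+1}$, and
$$p_{s'}+\dots+p_s\le d_{s+1}-d_{s'}\le\frac{\theta_{s'W}+\theta_{s+1,W}}{M_W}.$$
Multiply by $p_{s'}p_s$ and sum over all such pairs. The left-hand side becomes at least $p(W)^3/6$. Therefore,
$$\frac{p(W)^3}6\le\frac{p(W)}{M_W}\sum_{s:\,[s,s+1]\subset W}p_s(\theta_{sW}+\theta_{s+1,W}).$$
By Jensen's inequality,
$$M_W^q\,p(W)^{q+1}\le6^q\sum_{s:\,[s,s+1]\subset W}p_s(\theta_{sW}+\theta_{s+1,W})^q.$$
Sum over all windows and use $\sum_W(\theta_{sW}+\theta_{s+1,W})^q\le2^q$. By (3),
$$V_q(w)^qP^{q+1}\le\sum_WM_W^q\,p(W)^{q+1}\le12^qP.$$
Hence $d_{T+1}\le P\le12/V_q(w)$. ∎
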